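# The least exact penalty coefficient in static yield design under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** The static method of yield design is considered for a homogeneous von Mises bar with edge cuts, under tension in plane strain. The stress is constant on each triangle of a uniform criss-cross mesh of size $h$. Slater's hypothesis provides a coefficient, independent of $h$, for which the penalty function built on the $p$-norm of the violations is exact. It is shown that the least exact coefficient is in fact $O(h^{1/p})$ for $1<p\le\infty$, and $O(h^{1-\epsilon})$ for $p=1$ and every $\epsilon>0$. For a bar with two staggered cuts it equals $(h/4)^{1/p}/28$ on all fine meshes, so the exponent cannot be improved in general. The proof rests on an almost monotonicity formula for the discrete plastic dissipation. The same formula shows that each of these bars has a collapse mechanism whose velocity is locally of bounded mean oscillation.

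**Key words** exact penalty function, Lagrange multipliers, yield design, limit analysis, monotonicity formula

## 1 Introduction

By a *bar* $\Omega$ is meant an open rectangle, with sides parallel to the axes, from which a finite nonzero number of disjoint closed horizontal segments have been removed. Each of these *cuts* joins a point of a vertical side, its mouth, to an interior point of the rectangle, its tip. Corners, mouths and tips are called *vertices* and are assumed to have integer coordinates.

The material obeys the plane strain von Mises criterion with unit shear strength. The horizontal sides carry a uniform normal tension $\lambda$, and the rest of the boundary is free. The bar is divided into squares of side $h=1/N$, and each square is divided into four triangles $T$ by its diagonals. The static method is the problem

$$\lambda^*=\max\lambda,\qquad g_T:=4(|S_T|^2-1)\le0\ \text{ for all }T,\qquad S_T:=\Big(\frac{\sigma_{22}-\sigma_{11}}2,\ \sigma_{12}\Big)\Big|_T, \tag{1}$$

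posed on the linear space of statically admissible pairs $(\lambda,\sigma)$ with $\sigma$ constant on each triangle. The penalty function

$$P=-\lambda+K\|\mathbf g^+\|_p \tag{2}$$

is called exact when its minimum on that space is $-\lambda^*$. Here $\|\cdot\|_p$ is the unweighted norm over the triangles. Let $K_p^*$ be the least exact coefficient.

Turgeman and Guessab (2001) deduced from Slater's hypothesis that $K_p^*\le\lambda^*/4\le0.5$, and used $K=0.5$ for a bar with two symmetric cuts. This bound involves neither $h$ nor $p$. The question studied here is how large $K_p^*$ really is on a fine mesh. It will be shown that, for every bar,

$$K_p^*\le C_p\,h^{1/p}\quad(1<p\le\infty),\qquad K_1^*\le C_\epsilon\,h^{1-\epsilon}\quad(\epsilon>0), \tag{3}$$

and that for one particular bar $K_p^*=(h/4)^{1/p}/28$ for all $p$ and all $N\ge100$.

Bounds obtained from a Slater point go back to Zangwill (1967). The least exact coefficient is known to be the least dual norm of a Lagrange multiplier (Bertsekas 1975; Han and Mangasarian 1979). In (1) the multipliers are, up to a factor, the powers dissipated in the triangles. A Slater point controls their sum, whereas (3) requires knowing that they cannot gather on a few elements. They are far from evenly spread, as the computations of Andersen *et al.* (1998) show. Haslinger *et al.* (2016, 2019) give guaranteed bounds for limit loads, but no decay of $K_p^*$ with $h$ appears to have been established.

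Nor does the regularity theory of plasticity seem to contain the estimate required. For models with elasticity it gives a small gain of integrability for the displacement (Hardt and Kinderlehrer 1983) and local $H^1$ regularity of the stress (Bensoussan and Frehse 1993; Fuchs and Seregin 2000; Babadjian *et al.* 2024). The gradient estimates of Beck *et al.* (2024) assume an elliptic integrand and a locally bounded minimizer. The material here is rigid-plastic, and the estimate has to hold for the discrete problem, down to a single element.

Several classical ideas are used.

- The discrete Airy functions of Sect. 2 are the coefficients of the quadratic splines of Zwart (1973); see also Chui and Wang (1984).
- Comparing a stress field with its translates is the difference quotient method. At a tip it is the idea behind the integral of Rice (1968).
- A plane incompressible strain of fixed direction solves a wave equation (see De Philippis and Rindler 2020). In Sect. 4 this fact is turned into a formula modelled on the monotonicity formula for minimal surfaces.

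The dissipation is estimated near the boundary in Sect. 3 and in the interior in Sect. 4. The bounds (3) follow in Sect. 5, and the example is treated in Sect. 6.

## 2 Discrete Airy functions and multipliers

Problem (1) is unchanged by a dilation. The bar is therefore dilated by $N$, and the mesh is extended to the whole plane. The unit squares are identified with their centres, taken to be the points of $\mathbb Z^2$. It is assumed that $N\ge100$, which is harmless for (3).

The triangle of the square $x$ whose outer side has normal $e\in\{\pm e_1,\pm e_2\}$ is written $(x,e)$. Distances between squares are measured in the maximum norm, and $B_r(x)$ is the set of squares within distance $r$ of $x$. A sum $\sum_U$ or an average $\langle\cdot\rangle_U$ runs over the triangles of the squares in $U$. A vector $y\in\mathbb Z^2$ is *even* if $y_1+y_2$ is even. The positive constants $C,c$ depend only on the undilated bar and on the exponents involved.

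### 2.1 Representation of the stress fields

The jump of an equilibrated field across a diagonal of direction $t=(1,\pm1)$ is a multiple of $t\otimes t$. Hence $\sigma_{22}-\sigma_{11}$ is constant on each square. The four jumps around a centre add up to zero, which gives

$$S_{(x,e_1)}+S_{(x,-e_1)}=S_{(x,e_2)}+S_{(x,-e_2)}. \tag{4}$$

For $\phi:\mathbb Z^2\to\mathbb R$, let $\Delta_i\phi$ be the centred second difference in the direction $e_i$. Let $M\phi(v)$ be the mixed difference of the four values surrounding a mesh corner $v$. On $T=(x,e)$, whose outer side has ends $v,v'$ and direction $e_i$, put

$$S_T(\phi)=\tfrac12\big(\Delta_1\phi(x)-\Delta_2\phi(x),\,-M\phi(v)-M\phi(v')\big),\qquad e\cdot\sigma e=\tfrac12\big(\Delta_i\phi(x)+\Delta_i\phi(x+e)\big). \tag{5}$$

The tractions are continuous across the sides of the squares. From $(x,e_1)$ to $(x,e_2)$ all three stress components jump by $\frac12[M\phi(x+(\frac12,-\frac12))-M\phi(x+(-\frac12,\frac12))]$. The other half-diagonals follow by reflection, so the field (5) is equilibrated.

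Conversely, every equilibrated field on the plane that is constant on the triangles has this form. Indeed, (4) is the compatibility condition for solving $M(v)+M(v')=-2\sigma_{12}$ on all sides. A double summation then gives a function $\phi$ with the right shear stress. The remaining field has no shear, and hence no jumps across diagonals. It is generated by a function of $x_1$ plus a function of $x_2$.

The same argument shows that the stress vanishes in the square $x$ exactly when $\phi$ agrees on $B_1(x)$ with an element of

$$\mathcal N=\operatorname{span}\{1,\ x_1,\ x_2,\ (-1)^{x_1+x_2}\}.$$

An element of $\mathcal N$ is determined by its values on a $2\times2$ block.

Let $Z$ be the set of squares whose closure is not contained in $\Omega$. Let $A(x_1)$ vanish far to the left and have second difference $1$ on the columns of the bar and $0$ elsewhere. From the last column of the bar onwards, $A$ equals an affine function $A_\infty$. Define $\phi^0$ on $Z$ to be

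- $A$ on the squares meeting the complement of the open rectangle,
- $0$ on the squares meeting a cut issued from the left side,
- $A_\infty$ on the squares meeting a cut issued from the right side.

**Lemma 1.** *The statically admissible fields with load $\lambda$ are those generated by the functions $\phi$ equal to $\lambda\phi^0$ on $Z$.*

*Proof.* By (5), such a function generates the field of $\lambda A$ outside the rectangle, and zero tractions on the cuts. Its field is therefore admissible.

Conversely, extend an admissible field by that of $\lambda A$, and let $\phi$ generate the result. The exterior is connected, so $\phi-\lambda A$ equals a single element of $\mathcal N$ on the exterior squares and their neighbours. Subtract this element. Let $\phi_\pm$ be the values on the two rows adjacent to a cut. Zero traction in column $i$ means that $\Delta_1(\phi_++\phi_-)(i)=0$ and that $\phi_+-\phi_-$ takes equal values at $i\pm1$. Induction from the mouth gives $\phi=\lambda\phi^0$ along the cut. ∎

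For symmetric fields, with $36\times36$ squares in a quarter of the bar and cuts 12 squares deep, the quarter has 5184 triangles and $35^2-12+1=1214$ unknowns. These are the numbers reported by Turgeman and Guessab (2001).

### 2.2 The multipliers

Follow an upward diagonal from the tip of a cut of depth $a$, away from its mouth, to the boundary of the rectangle. Suppose it crosses $k$ squares. Resolving along the diagonal the forces on the block above it gives $\lambda(a+k)=\sum(\sigma_{22}-\sigma_{11})$, the sum being over those squares. Thus $\lambda$ is a linear function of the $S_T$, and the maximum in (1) is attained. Moreover

$$0\le\lambda^*\le 2k/(a+k)\le2(1-c). \tag{6}$$

From now on $\phi$ generates an optimal field as in Lemma 1. Put $s_T=S_T(\phi)$ and $\pi_T=\frac12(\sigma_{11}+\sigma_{22})|_T$. Then $|s_T|\le1$ in the whole plane, and $|s_T|\le1-c$ outside the rectangle.

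The zero field is a Slater point, so Lagrange multipliers exist. Write a multiplier as $(d_T/8)$, with $d_T=0$ outside the bar. The optimality conditions are that $d_T\ge0$, that $d_T=0$ unless $|s_T|=1$, and that

$$\sum_Td_T\,s_T\cdot S_T(\psi)=\lambda\quad\text{whenever }\psi=\lambda\phi^0\text{ on }Z. \tag{7}$$

The *dissipation* in $U$ is $D(U)=\sum_Ud_T$. Taking $\psi=\phi$ gives $D(\mathbb Z^2)=\lambda^*\le2$.

Let $1/p+1/q=1$. The term $K\|\mathbf g^+\|_p$ is the maximum of $\mathbf y\cdot\mathbf g$ over $\mathbf y\ge0$, $\|\mathbf y\|_q\le K$. The minimax theorem therefore gives the classical formula

$$K_p^*=\tfrac18\min\|d\|_q, \tag{8}$$

the minimum being over all multipliers. One multiplier is now fixed. No constant will depend on its choice.

### 2.3 Two basic estimates

Write $\nabla\psi(x)=(\psi(z)-\psi(x))_{z\in B_1(x)}$. For $y=(1,\pm1)$, the expression $\nabla\psi(x+y)-\nabla\psi(x)$ involves only values on $B_2(x)$ and vanishes on $\mathcal N$. It is therefore a fixed linear function of the stresses generated by $\psi$ in $B_1(x)$. This fails for $y=e_1$, because of the alternating element of $\mathcal N$.

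The inequality of Nečas states that on a square $B$, for $1<k<\infty$, the $L^k$ norm of a function of mean zero is bounded by a constant times the $W^{-1,k}$ norm of its gradient (Amrouche and Girault 1994). By equilibrium, $-\nabla\pi$ is the divergence of the stress deviator in the sense of distributions. Hence, for every $a\in\mathbb R^2$ and every square $B$ of any size,

$$\big\langle|\pi-\langle\pi\rangle_B|^k\big\rangle_B\le C\big\langle|s-a|^k\big\rangle_B. \tag{9}$$

**Lemma 2.** *Let $k>2$, $\alpha=1-2/k$ and $R\ge2$. Let $z\in B_R(x)$, and let $y$ be even with $|y|_\infty\le R$.*

*(i) Let $Q$ be the quadratic form generating the constant stress with $S_T=a$ and mean stress $\langle\pi\rangle_{B_{4R}(x)}$. Then*

$$|\nabla(\phi-Q)(z+y)-\nabla(\phi-Q)(z)|\le C|y|^\alpha R^{1-\alpha}\big\langle|s-a|^k\big\rangle_{B_{4R}(x)}^{1/k}. \tag{10}$$

*(ii) If $x\in Z$, then*

$$|\nabla\phi(z+y)-\nabla\phi(z)|\le C|y|^\alpha R^{1-\alpha}. \tag{11}$$

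*Proof.* The even translates of $z$ form a square lattice with steps $(1,\pm1)$. The differences of $\nabla(\phi-Q)$ along these steps are bounded by the nearby stresses of $\phi-Q$, whose $L^k$ norm is controlled by (9). Interpolate $\nabla(\phi-Q)$ piecewise affinely on that lattice, and apply Morrey's inequality on the square with corners $z\pm2|y|_\infty e_i$. This gives (10).

For (ii) take $a=0$, so that $Q=\bar\pi|z|^2/2$. It suffices to show that $|\bar\pi|\le C$. The square $x$ is the origin of a horizontal half-line in $Z$ along which the second differences of $\phi$ lie in $[0,2]$. Apply (10) at $z=x$, with $y$ along this half-line and of length $2\lfloor R/2\rfloor$. The result is $|\bar\pi||y|\le2|y|+CR$. ∎

If the first and second differences of $\chi$ are $O(R^{-1})$ and $O(R^{-2})$, then for $T=(x,e)$,

$$|S_T(\chi\psi)-\chi(x)S_T(\psi)|\le CR^{-1}|\nabla\psi(x)|+CR^{-2}|\psi(x)|. \tag{12}$$

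Define the *defect* $\delta_T(\psi)=1-s_T\cdot S_T(\psi)$. It is nonnegative when $|S_T(\psi)|\le1$, and $d_T\delta_T(\phi)=0$.

**Lemma 3.** *Let $R\ge2$, and let all balls be centred at $x$. Suppose that $|S_T(\phi_1)|\le1$ and $|S_T(\phi_2)|\le1$ in $B_{2R}$, and that $\psi=\phi_2-\phi_1$ vanishes on $Z\cap B_{2R}$. Then*

$$\sum_{B_R}d_T\delta_T(\phi_2)\le\sum_{B_{2R}}d_T\big[\delta_T(\phi_1)+CR^{-1}|\nabla\psi|+CR^{-2}|\psi|\big], \tag{13}$$

*where $\psi$ and $\nabla\psi$ are evaluated at the square of $T$. If $x\in Z$ and $|\nabla\psi|\le Ct^\alpha R^{1-\alpha}$ on $B_{2R}$, the last two terms contribute at most $C(t/R)^\alpha D(B_{2R})$.*

*Proof.* Take a cut-off $0\le\chi\le1$ equal to $1$ on $B_R$ and to $0$ outside $B_{3R/2}$. Apply (7) to $\chi\psi$ with $\lambda=0$. Then use (12) and $s_T\cdot S_T(\psi)=\delta_T(\phi_1)-\delta_T(\phi_2)$. For the last assertion, $\psi(x)=0$ gives $|\psi|\le CR\max|\nabla\psi|$. ∎

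## 3 Dissipation near the boundary

Let $Z_t$ be the set of squares within distance $t$ of $Z$.

**Proposition 1.** *For $0<\beta<1$ and $t\ge1$, one has $D(Z_t)\le C(t/N)^\beta$.*

*Proof.* Fix $\alpha\in(\beta,1)$, and an even integer $\tau\in[t+2,t+4]$. Only cuts issued from the left are treated. The others reduce to these by subtracting $\lambda^*A_\infty$ and reflecting.

*Step 1: straight parts.* Let the square $x$ touch $\partial\Omega$ and be at distance at least $5R$ from the vertices, where $R\le N/10$. The claim is that

$$D(Z_t\cap B_R(x))\le C(t/R)^\alpha D(B_{2R}(x)). \tag{14}$$

This is trivial unless $R\ge\max(t,4)$. Lemma 3 is applied with $\phi_1=\phi$.

On a side of the rectangle with outward normal $e$, take $\phi_2=\phi(\cdot+\tau e)$, minus a constant in the case of the right side. Then $\phi_2=\phi$ on $Z\cap B_{2R}$, and (11) bounds $\nabla\psi$. The translation carries $Z_t\cap B_R$ out of the rectangle, so $\delta_T(\phi_2)\ge c$ there. This proves (14).

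On a cut, let $\phi^+$ and $\phi^-$ be the parts of $\phi$ above and below its line, each extended by zero. Open the cut by setting

$$\phi_2=\phi^+(\cdot-\tau e_2)+\phi^-(\cdot+\tau e_2).$$

Since $\phi$ vanishes on the two rows adjacent to the cut, the stress of $\phi_2$ in $B_{2R}$ is zero in a gap of $2\tau$ rows and is a translate of $\sigma$ on either side. Thus $\delta_T(\phi_2)=1$ on $Z_t\cap B_R$, and $\phi_2=\phi$ on $Z\cap B_{2R}$.

Outside the gap, (11) bounds $\nabla\psi$ directly. Inside it, $\nabla\phi_2=0$. There each horizontal or vertical difference of $\phi$ has an even translate, at distance $O(t)$, lying in the two rows where $\phi=0$. So (11) bounds $\nabla\psi$ in the gap as well, and (14) follows.

*Step 2: vertices.* If the square $x$ touches a vertex, the claim is that

$$D(B_t(x))\le C(t/N)^\beta\qquad(t\ge1). \tag{15}$$

At a corner or a mouth, use the translation of Step 1 with $R=N/10$. Take $e$ normal to the horizontal side at a corner, and normal to the vertical side at a mouth. In both cases $\phi_2=\phi$ still holds on $Z\cap B_{2R}$. This gives (15), even with the exponent $\alpha$.

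At a tip, first lengthen the cut. Put $\phi_1=\phi(\cdot-Le_1)$, where $L$ is an even integer and $t\le L\le N/10$. Lemma 3 for the pair $\phi,\phi_1$ gives

$$\sum_{B_{N/10}(x)}d_T\delta_T(\phi_1)\le C(L/N)^\alpha.$$

Now $\phi_1$ vanishes on the two rows of the cut throughout $B_L(x)$. It can therefore be opened as in Step 1, with $R=L/4$. Lemma 3 then gives

$$D(B_t(x))\le C(L/N)^\alpha+C(t/L)^\alpha D(B_L(x)). \tag{16}$$

Choose an even integer $J$ with $CJ^{-\alpha}\le\frac12J^{-\beta}$, and put $u_j=(N/J^j)^\beta D(B_{J^j}(x))$. By (16), $u_j\le C+\frac12u_{j+1}$ as long as $J^{j+1}\le N/10$. At the first index where this condition fails, $u_j\le C$ because $D\le2$. Hence all the $u_j$ are bounded, which proves (15).

*Step 3: summation.* The squares within distance $Ct$ of a vertex are covered by (15). For dyadic $r\ge Ct$, consider the squares of the bar in $Z_t$ whose distance to the vertices lies in $[r,2r]$. They are covered by a bounded number of balls of radius $cr$ to which (14) applies. By (14) and (15) they contribute at most $C(t/r)^\alpha(r/N)^\beta$. Since $\alpha>\beta$, the sum over $r$ is at most $C(t/N)^\beta$. ∎

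## 4 Dissipation in the interior

The first aim is to show that $s$ is nearly constant around the triangles which carry the dissipation. For $T=(x,e)$ and an integer $\rho\ge1$, put

$$\omega_\rho(T)=\big\langle|s-s_T|^4\big\rangle_{B_\rho(x)}^{1/4}\le2.$$

### 4.1 Translation by one square

Lemma 2 concerns even translations only. The others require a global argument.

Take a finite smooth partition of unity near the undilated bar, with supports of diameter less than $1/4$, and let $(\chi_j)$ be its dilate. Define $y_j$ by the first rule that applies:

- $y_j=e_2$ or $-e_2$ if a square in the support of $\chi_j$ touches the top or the bottom, respectively;
- $y_j=-e_1$ if such a square touches the left side or a cut issued from it;
- $y_j=e_1$ otherwise.

For a suitable constant $c_j=O(N)$, the function $\psi_j=\phi(\cdot+y_j)-\phi-c_j$ vanishes on $Z\cap\operatorname{supp}\chi_j$. Put

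$$E(U)=\sum_Ud_T\sum_j\chi_j\,\delta_T(\phi(\cdot+y_j)),\qquad E=E(\mathbb Z^2).$$

Apply (7), with $\lambda=0$, to $\sum_j\chi_j\psi_j$. Near the bar this function equals $\psi_1+\sum_j\chi_j(\psi_j-\psi_1)$, and (12) can be used with $R=N$.

Since $y_j-y_1$ is even, $|\nabla(\psi_j-\psi_1)(x)|$ is bounded by a constant times the largest stress in $B_2(x)$. By (9), this is at most $C(1+|\pi_T|)$ for $T=(x,e)$. Also $|\psi_j|\le CN$ on the bar: use (11) with $R=CN$ to compare with a square to the left of the bar, where $\nabla\phi=0$. Consequently

$$E\le\frac CN\Big(1+\sum_Td_T|\pi_T|\Big). \tag{17}$$

There is a constant $c_0$ such that, on any ball $B$ of radius at most $4c_0N$ centred in the bar, one of the $\chi_j$ is at least $c$. For that $j$,

$$\sum_Bd_T\,\delta_T(\phi(\cdot+y_j))\le CE(B). \tag{18}$$

### 4.2 Oscillation of the stress

**Lemma 4.** *Let $1\le\rho\le R\le c_0N$ and $B_{4R}(x_0)\cap Z=\emptyset$. With all balls centred at $x_0$,*

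$$\sum_{B_R}d_T\,\omega_\rho(T)^4\le CE(B_{4R})+C(\rho/R)^{5/4}D(B_{4R}). \tag{19}$$

*Proof.* One may assume $R\ge2$. Choose $j$ as in (18) for $B=B_{4R}$. Put $\phi_1=\frac12(\phi+\phi(\cdot+y_j))$, and let $\phi_2$ be the average of $\phi_1(\cdot+y)$ over the even $y$ with $|y|_\infty\le3\rho$. Both satisfy the strength condition everywhere. Let $T=(x,e)$ be a triangle of $B_{2R}$ with $d_T>0$, so that $|s_T|=1$.

*The defect of $\phi_2$.* For every triangle $T'$, one has $1-s_T\cdot s_{T'}\ge\frac12|s_{T'}-s_T|^2$. The translations making up $\phi_2$ include all those of length at most $\rho+1$. Hence $C\delta_T(\phi_2)$ bounds the mean of $|s_{(z,e)}-s_T|^2$ over $z\in B_{\rho+1}(x)$.

The vector $s_{(z,-e)}$ shares its first component with $s_{(z,e)}$ and its second with $s_{(z-e,e)}$. So it obeys the same bound on $B_\rho(x)$. For either remaining triangle $T'$ of the square $z$, (4) gives

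$$\tfrac12|s_{T'}-s_T|^2\le2-s_T\cdot(s_{(z,e)}+s_{(z,-e)})\le|s_{(z,e)}-s_T|+|s_{(z,-e)}-s_T|.$$

Squaring and averaging yields $\omega_\rho(T)^4\le C\delta_T(\phi_2)$.

*The difference $\psi=\phi_2-\phi_1$.* The linear map $\phi\mapsto\psi$ sends quadratic forms to constants, since the set of vectors $y$ is symmetric. Lemma 2(i), with $k=4$, radius $4\rho$ and $a=s_T$, therefore gives

$$|\nabla\psi(x)|\le C\rho\,\omega_{16\rho}(T).$$

Next use that lemma with $a=0$, and put $f=\phi-Q$. The image of $f$ at $x$ is an average of terms $\frac12[f(z+y)-2f(z)+f(z-y)]$ with $z\in\{x,x+y_j\}$. Each is $O(\rho^2)$, as is seen by summing (10) along a path from $z-y$ to $z$. The image of $Q$ is $\gamma\langle\pi\rangle_{B_{16\rho}(x)}$, where $\gamma=O(\rho^2)$ does not depend on $x$. By (9) and Hölder's inequality,

$$|\langle\pi\rangle_{B_{16\rho}(x)}-\langle\pi\rangle_{B_{18R}(x_0)}|\le C(R/\rho)^{1/2}.$$

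After a constant is subtracted from $\phi_2$, it follows that $|\psi|\le C\rho^{3/2}R^{1/2}$ on $B_{2R}$.

*Conclusion.* With $\theta=\rho/R$, Lemma 3 and (18) give

$$\sum_{B_R}d_T\omega_\rho^4\le CE(B_{4R})+C\theta\sum_{B_{2R}}d_T\omega_{16\rho}+C\theta^{3/2}D(B_{2R}). \tag{20}$$

Repeat the argument with $2R$ and $16\rho$ in place of $R$ and $\rho$, keeping the same $j$, and use $\omega\le2$ on the right. The result, which is trivial if $16\rho>2R$, is

$$\sum_{B_{2R}}d_T\omega_{16\rho}^4\le CE(B_{4R})+C\theta D(B_{4R}).$$

Inserting this in (20) by means of $\theta\omega\le\theta^{1/4}\omega^4+\theta^{5/4}$ proves (19). ∎

**Lemma 5.** *One has $E\le C/N$.*

*Proof.* Let $\rho\le c_0^2N$ and $R=\sqrt{\rho N}$. Cover the complement of $Z_{4R}$ by balls of radius $R$ centred in it, whose fourfold enlargements have bounded overlap. Apply Lemma 4 to these balls, and Proposition 1 with $\beta=1/2$ to $Z_{4R}$. This gives

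$$\sum_Td_T\omega_\rho^4\le C(\rho/N)^{1/4}+CE,$$

an inequality which is trivial for larger $\rho$.

By (9), the averages of $\pi$ on $B_{\rho/2}(x)$ and $B_\rho(x)$ differ by at most $C\omega_\rho(T)$, and $|\pi_T-\langle\pi\rangle_{B_1(x)}|\le C\omega_1(T)$. For $x$ in the bar, the averages at radius comparable to $N$ are bounded. This follows from (9) on a square of side $CN$, a fixed fraction of which lies beside the bar, where $\pi=0$. Hence $|\pi_T|\le C+C\sum_\rho\omega_\rho(T)$, the sum being over the powers of two up to $N$.

Hölder's inequality now gives $\sum_Td_T|\pi_T|\le C+CE^{1/4}\log N$. By (17) and Young's inequality,

$$E\le\frac CN+\frac E2+C\Big(\frac{\log N}N\Big)^{4/3},$$

and the lemma follows. ∎

### 4.3 An almost monotonicity formula

**Proposition 2.** *If $R\le c_0N$ and $B_{4R}(x_0)\cap Z=\emptyset$, then*

$$\frac{D(B_r(x_0))}r\le C\Lambda\quad(1\le r\le R),\qquad\text{where }\Lambda=\frac1N+\frac{D(B_{4R}(x_0))}R. \tag{21}$$

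*Proof.* Take $x_0=0$. Fix a smooth, radial, nonincreasing function $w$, equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge4$. Put

$$\Theta(r)=\frac1r\sum_{T=(x,e)}d_T\,w(x/r).$$

Then $D(B_r)\le r\Theta(r)\le D(B_{4r})$. With $v(x)=\frac12w(x/2)-w(x)$,

$$\Theta(2r)-\Theta(r)=\frac1r\sum_Td_T\,v(x/r).$$

The function $W(\xi)=\int w(\xi,t)\,dt$ is nonincreasing in $|\xi|$. Therefore

$$V(\xi):=\int v(\xi,t)\,dt=W(\xi/2)-W(\xi)\ge0,\qquad I:=\int V=\int W>0.$$

The function $v(x)-V(x_1)V(x_2)/I$ has zero integral along every line parallel to an axis. It is thus $\partial_1\partial_2F$ for a smooth $F$ supported in $[-8,8]^2$, and $\partial_1\partial_2F\le v$.

For a unit vector $a$, the operator $\frac12a_1(\partial_1^2-\partial_2^2)-a_2\partial_1\partial_2$ equals $\partial_1\partial_2$ in suitably rotated axes. Let $F_a$ be the corresponding rotation of $F$, and put $\psi(x)=r^2F_a(x/r)$. Since $v$ is radial, Taylor's formula gives

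$$a\cdot S_T(\psi)\le v(x/r)+C/r,\qquad |S_T(\psi)|\le C.$$

Both $S_T(\psi)$ and $v(x/r)$ vanish outside $B_{16r}$. Let $r\ge1$ be a power of two with $32r\le R$. Then $\psi=0$ on $Z$, and (7) yields

$$\Theta(r)\le\Theta(2r)+\frac Cr\sum_{B_{16r}}d_T\Big(|s_T-a|+\frac1r\Big). \tag{22}$$

Choose for $a$ a unit vector nearest to $\langle s\rangle_{B_r}$. If $T$ lies in $B_{16r}$ and $d_T>0$, then

$$|s_T-a|\le2|s_T-\langle s\rangle_{B_r}|\le C\omega_{32r}(T).$$

Put $\theta_r=r^{-1/4}+(r/R)^{1/16}$. By Lemmas 4 and 5,

$$\frac1r\sum_{B_{16r}}d_T\,\omega_{32r}^4\le\frac C{rN}+C\Big(\frac rR\Big)^{1/4}\frac{D(B_{4R})}R\le C\theta_r^4\Lambda.$$

Since $\omega\le\theta_r+\theta_r^{-3}\omega^4$ and $1/r\le\theta_r$, (22) becomes

$$\Theta(r)\le\Theta(2r)+C\theta_r\big(\Theta(16r)+\Lambda\big). \tag{23}$$

Let $\Theta^*(r)$ be $\Lambda$ plus the maximum of $\Theta$ over the powers of two in $[r,R]$. For $R/32<r\le R$ one has $\Theta^*(r)\le33\Lambda$. For smaller $r$, (23) gives $\Theta^*(r)\le(1+C\theta_r)\Theta^*(2r)$. The sum of the $\theta_r$ over the powers of two in $[1,R]$ is bounded independently of $R$. Hence $\Theta^*(1)\le C\Lambda$, which proves (21). ∎

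## 5 Exact penalty coefficient

Let the square of a triangle $T$ of the bar be at distance $t-1$ from $Z$. Apply Proposition 2 with $r=1$ and $R=ct$, and bound $D(B_{4R})\le D(Z_{2t})$ by Proposition 1. For every $\beta\in(0,1)$ this gives

$$d_T\le\frac CN\Big(\frac Nt\Big)^{1-\beta}. \tag{24}$$

When $ct<1$, (24) follows from Proposition 1 alone.

Now let $1<p\le\infty$, so that $q<\infty$. Grouping the triangles by dyadic values of $t\le CN$ and using Proposition 1 again,

$$\sum_Td_T^q\le CN^{1-q}\sum_t\Big(\frac tN\Big)^{\beta-(1-\beta)(q-1)}.$$

The last exponent is positive when $\beta>1/p$, and then $\|d\|_q\le CN^{-1/p}$. For $p=1$, use $\|d\|_\infty\le\|d\|_q$ with $q$ large. Together with (8), this proves the main result.

**Proposition 3.** *For every bar and every $p\in(1,\infty]$, there is a constant $C_p$, independent of $h$, such that all Lagrange multipliers of (1) have $q$-norm at most $C_ph^{1/p}$. In particular, (2) is exact for $K\ge C_ph^{1/p}$. For $p=1$ and every $\epsilon>0$, it is exact for $K\ge C_\epsilon h^{1-\epsilon}$.*

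Thus, for $p>1$, any statically admissible field on the mesh gives the lower bound

$$\lambda^*\ge\lambda-C_ph^{1/p}\|\mathbf g^+\|_p,$$

whether or not it satisfies the strength condition. If a doubly symmetric bar is computed on one quarter, the same statements hold with the constants multiplied by $4^{1/p}$.

Two consequences use the following field. Let $\chi_L,\chi_R$ be dilates of fixed smooth cut-offs, equal to $1$ near the left and right cuts respectively and supported in small neighbourhoods of them. Put

$$\phi^1=(1-\chi_L-\chi_R)A+\chi_RA_\infty.$$

This function equals $\phi^0$ on $Z$, and by (12) its $S_T$ are bounded uniformly in $N$. Hence $\lambda^*\ge c$.

The first consequence concerns the function $H=-\lambda/(1+\kappa\|\mathbf g^+\|_p)$, which Turgeman and Guessab (2001) use with $\kappa=1/4$. Its minimum is $-\lambda^*$ exactly when $\kappa\lambda^*\ge K_p^*$. For $p>1$, a weight $\kappa=Ch^{1/p}$ is therefore enough.

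The second concerns the continuous problem on the undilated bar. A *collapse mechanism* is an incompressible velocity field of bounded deformation which minimizes the dissipation among those in which the unit load has unit power.

**Proposition 4.** *Every bar has a collapse mechanism $u$ such that, for each compact $\Omega'\subset\Omega$, the dissipation in any disc of radius $r$ contained in $\Omega'$ is at most $C(\Omega')\,r$. This field belongs to $BMO_{\rm loc}(\Omega)$.*

*Proof.* On the undilated bar, let $\varepsilon_N$ be the traceless symmetric field, constant on each triangle, such that $\int_T\sigma:\varepsilon_N=d_T\,s_T\cdot S_T$ for every constant stress $\sigma$. Its dissipation is the value $\lambda_N^*$ of (1). Pass to a subsequence along which $\lambda_N^*$ converges and $\varepsilon_N$ converges weakly to a measure $\varepsilon$. By Proposition 1, $\varepsilon$ has no mass on $\partial\Omega$. By Proposition 2, it satisfies the stated bound on discs.

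Use in (7) the lattice values of the dilate of $N^2F$, where $F\in C_c^\infty(\Omega)$. In the limit, $\varepsilon$ annihilates the Airy stress of $F$, which is Saint-Venant's compatibility condition. Since $\Omega$ is simply connected, $\varepsilon$ is the strain rate of a field $u$. A field whose strain is a bounded measure is of bounded deformation on Lipschitz subdomains (Temam 1985), and finitely many of these cover $\Omega$. Also $\operatorname{div}u=0$.

The stresses of $\phi^1$ converge uniformly to a smooth field $\sigma^1$, which equilibrates the unit load and vanishes near the cuts. By (7), $\int\sigma^1:\varepsilon=1$. By Green's formula, the unit load has unit power in $u$. The dissipation of $u$ is at most $\lim\lambda_N^*$. By the lower bound theorem, no field of unit power dissipates less than $\lambda_N^*$. So $u$ is a collapse mechanism.

Finally, the Korn–Poincaré inequality (Temam 1985) gives on each disc $B$ of radius $r$ a rigid motion $u_B$ with $\int_B|u-u_B|\le Cr|\varepsilon|(B)$. Locally in $\Omega$ this is at most $Cr^2$. The rotation rates of $u_B$ for concentric discs of radii $r$ and $2r$ therefore differ by at most $C/r$. Summing over dyadic radii bounds the rotation rate of $u_B$ by $C/r$. Hence the mean oscillation of $u$ on $B$ is bounded. ∎

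## 6 Application to a bar with staggered cuts

Consider the rectangle $(0,7)\times(-l,l+1)$ with the cuts $[0,3]\times\{0\}$ and $[4,7]\times\{1\}$.

**Proposition 5.** *If the integer $l$ is large enough, then for all $N\ge100$ and $1\le p\le\infty$,*

$$\lambda^*=\frac27,\qquad K_p^*=\frac1{28}\Big(\frac h4\Big)^{1/p}.$$

*Proof.* After dilation, label the square $[i-1,i]\times[j-1,j]$ by $(i,j)$. Call the columns $3N<i\le4N$ central, and let $U$ consist of their squares with $1\le j\le N$. The segment joining the tips crosses the $N$ squares $(3N+j,j)$. Equilibrium of the upper part of the bar gives, for every statically admissible field,

$$7N\lambda=\sum_{j=1}^N(\sigma_{22}-\sigma_{11})(3N+j,j). \tag{25}$$

Hence $\lambda^*\le2/7$.

*An optimal field.* Let $A_c(i)$ vanish far to the left and have second difference $2$ on the central columns and $0$ elsewhere. The function $G=\frac27A-A_c$ vanishes for $i\le1$ and for $i\ge7N$. It is $O(N^2)$, with first differences $O(N)$. It is concave on $[3N,4N+1]$ and at least $1$ at both ends, so $G\ge1$ on the central columns.

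Fix a nondecreasing $C^2$ function $\vartheta$ on $[0,\infty)$, equal to $t^2$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put

$$\phi(i,j)=A_c(i)+\theta_jG(i),\qquad\theta_j=\vartheta\Big(\frac{\operatorname{dist}(j,[0,N+1])}{lN}\Big).$$

Then $\phi=\frac27\phi^0$ on $Z$. Write $S_T(\phi)=(s^1,s^2)$. By (5),

$$s^1=\begin{cases}1-\frac67\theta_j-\frac12G\,\Delta\theta_j&\text{on the central columns,}\\[2pt] \frac17\theta_j-\frac12G\,\Delta\theta_j&\text{on the others,}\end{cases}\qquad|s^2|\le CN\max_\pm|\theta_{j\pm1}-\theta_j|.$$

In this proof the constants are independent of $l$. On $U$ one has $S_T=(1,0)$. Everywhere $G\,\Delta\theta_j=O(l^{-2})$ and $s^2=O(l^{-1})$. So, for large $l$, $|S_T|<1$ off the central columns and wherever $\theta_j\ge1/64$.

There remain the central squares in the rows $-k$ and $N+1+k$, for $0\le k\le lN/8$. Put $\eta=(lN)^{-2}$. In these rows $\theta_j=\eta k^2$ and $\Delta\theta_j\ge\eta$, whence

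$$0\le s^1\le1-\tfrac14\eta(k+1)^2,\qquad(s^2)^2\le Cl^{-2}\eta(k+1)^2.$$

Thus $|S_T|<1$ there too when $l$ is large. The field is optimal, $\lambda^*=2/7$, and every multiplier is supported in $U$.

*Support of the multipliers.* Let $b(x)=D(\{x\})$. By (7), $\sum_xb(x)(\Delta_2-\Delta_1)\psi(x)=0$ whenever $\psi=0$ on $Z$. Let $x=(i,j)\in U$ with $j>i-3N$, and take for $\psi$ the indicator function of

$$\{x+e_2+m(1,1)+m'(-1,1):\ m,m'\in\{0,\dots,N-1\}\}.$$

For $l\ge3$ this set avoids $Z$. The function $(\Delta_2-\Delta_1)\psi$ equals $1$ at $x$ and at $x+2Ne_2$, equals $-1$ at $x+N(\pm1,1)$, and vanishes elsewhere. Of these four squares only $x$ lies in $U$, so $b(x)=0$. By central symmetry, $b$ also vanishes where $j<i-3N$.

Every multiplier is therefore carried by the $4N$ triangles of the squares in (25), and $\sum_Td_T=2/7$. Hölder's inequality gives $\|d\|_q\ge\frac27(4N)^{-1/p}$. Equality holds for the constant values $d_T=1/(14N)$, which satisfy (7) by (25). Formula (8) completes the proof. ∎

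For this bar the Slater bound $\lambda^*/4$ exceeds $K_p^*$ by the factor $2(4/h)^{1/p}$.

## 7 Conclusions

For homogeneous von Mises bars with edge cuts, under plane strain tension and on uniform criss-cross meshes, the least exact penalty coefficient tends to zero for every finite $p$. It is $O(h^{1/p})$ for $p>1$, and $O(\sqrt h)$ in particular for the Euclidean norm. The bar with staggered cuts, which fails along a single slip line, attains this order.

The mechanical reason is Proposition 2. Away from the boundary, the dissipation of a discrete collapse mechanism cannot concentrate more strongly than it does on a slip line.

The result has three limitations. The constants in (3) have not been made explicit, so (3) shows how $K$ may be scaled under refinement but does not supply a certified numerical value. For $p=1$ an arbitrarily small power of $h$ is lost, and by (24) the loss occurs only near the boundary. The matching lower bound is proved for the bar of Sect. 6, and not for the bar with symmetric cuts.

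## References

Amrouche, C.; Girault, V. 1994: Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czech. Math. J.* **44**, 109–140

Andersen, K.D.; Christiansen, E.; Overton, M.L. 1998: Computing limit loads by minimizing a sum of norms. *SIAM J. Sci. Comput.* **19**, 1046–1062

Babadjian, J.-F.; Giacomini, A.; Mora, M.G. 2024: Spatial regularity for general yield criteria in dynamic and quasi-static perfect plasticity. arXiv:2411.02167

Beck, L.; Eitler, F.; Gmeineder, F. 2024: Gradient integrability for bounded BD-minimizers. arXiv:2412.16131

Bensoussan, A.; Frehse, J. 1993: Asymptotic behaviour of Norton–Hoff's law in plasticity theory and $H^1$ regularity. In: *Boundary value problems for partial differential equations and applications*, pp. 3–25. Paris: Masson

Bertsekas, D.P. 1975: Necessary and sufficient conditions for a penalty method to be exact. *Math. Prog.* **9**, 87–99

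Chui, C.K.; Wang, R.H. 1984: On a bivariate B-spline basis. *Sci. Sinica A* **27**, 1129–1142

De Philippis, G.; Rindler, F. 2020: Fine properties of functions of bounded deformation: an approach via linear PDEs. *Math. Eng.* **2**, 386–422

Fuchs, M.; Seregin, G. 2000: *Variational methods for problems from plasticity theory and for generalized Newtonian fluids*. Berlin: Springer

Han, S.P.; Mangasarian, O.L. 1979: Exact penalty functions in nonlinear programming. *Math. Prog.* **17**, 251–269

Hardt, R.; Kinderlehrer, D. 1983: Elastic plastic deformation. *Appl. Math. Optim.* **10**, 203–246

Haslinger, J.; Repin, S.; Sysala, S. 2016: Guaranteed and computable bounds of the limit load for variational problems with linear growth energy functionals. *Appl. Math.* **61**, 527–564

Haslinger, J.; Sysala, S.; Repin, S. 2019: Inf-sup conditions on convex cones and applications to limit load analysis. *Math. Mech. Solids* **24**, 3331–3353

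Rice, J.R. 1968: A path independent integral and the approximate analysis of strain concentration by notches and cracks. *J. Appl. Mech.* **35**, 379–386

Temam, R. 1985: *Mathematical problems in plasticity*. Paris: Gauthier-Villars

Turgeman, S.; Guessab, B. 2001: Elimination of inequality constraints in convex optimization and application to yield design. *Struct. Multidisc. Optim.* **21**, 322–326

Zangwill, W.I. 1967: Non-linear programming via penalty functions. *Manage. Sci.* **13**, 344–358

Zwart, P.B. 1973: Multivariate splines with nondegenerate partitions. *SIAM J. Numer. Anal.* **10**, 665–673
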